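# Homotopy and Approximation in Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lemaire proved, under a compactness assumption, that every weak Pareto point of a limit problem is a limit of approximate Pareto points when all the objectives epiconverge along common recovery sequences. We determine what remains true when such sequences are known only for the subfamilies in a simplicial complex $\Delta$. All problems are convex, their feasible sets lie in a bounded part of $\mathbb R^d$, and the limit problem has Lipschitz objectives on a compact set of codimension $k$. Suppose also that the feasible sets converge, or that the objectives stay bounded along some feasible sequence. Then a point can be lost if and only if $\Delta$ lies in a nerve of convex subsets of $\mathbb R^k$ with two properties: the point is weakly efficient for none of its faces, and its subgradient map is null-homotopic. A single sequence of problems loses all such points. Every homotopy class of maps between spheres of positive dimension occurs. Without the supplementary assumption, subfamilies of $\lceil d/2\rceil$ objectives suffice for Lemaire's conclusion, and this number is optimal for $d\ge3$.

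**Key words.** Epiconvergence, $\epsilon$-efficient set, Helly number, homotopy, multiobjective optimization, nerve, recovery sequence.

**AMS subject classifications (2020).** 90C29, 90C31, 49J45, 52A35.

## Introduction

Lemaire [7] extended the variational properties of epiconvergence to several objectives by requiring one recovery sequence to serve all of them. He showed that, for convex problems in finite dimension, this requirement is automatic when the limit feasible set has interior points. Later stability results, such as [8, 9, 12], also assume that the vector objective converges as a whole. We ask how far the requirement can be relaxed when the interior is empty, and what is lost beyond that point.

We assume joint convergence only for certain subfamilies of the objectives. This setting is described in Section 1. In Section 2, under the assumptions listed in the abstract, we identify exactly the points that every approximation must recover, and we construct an approximation that recovers no others. The criterion depends on the homotopy class of a map formed from the subgradients, and on the intersection patterns of convex sets in the directions transverse to the limit feasible set. To our knowledge, no criterion of this kind was known.

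Section 3 gives the optimal size of the subfamilies for each of the three main theorems of [7]. If the limit feasible set has dimension $j\ge1$ and codimension $k$, two of these theorems need $k+1$ objectives at a time. In the setting of Section 2, the recovery of Pareto points needs only $\min\{j,k+1\}$. Section 4 shows that both ingredients of the criterion are needed. In one example, the recovery of a whole ball of Pareto points is forced by the Hopf map.

## 1. Partial Convergence

Let $I=\{1,\dots,p\}$ and $\Lambda=\{y\in\mathbb R^p_+;\ \sum_i y_i=1\}$. A multiobjective optimization problem (MOP) is a pair $P=(C,f)$ with $\emptyset\ne C\subset\mathbb R^d$ and $f:C\to\mathbb R^p$. It is convex if $C$ and all the $f_i$ are convex. For $\emptyset\neq\sigma\subset I$ we put $P^\sigma=(C,(f_i)_{i\in\sigma})$.

For $\epsilon\in\mathbb R^p$, a point $x\in C$ belongs to $\epsilon\text{-}E_s(P)$ (resp. $\epsilon\text{-}E_w(P)$) if there is no $z\in C$ with $f(x)-f(z)-\epsilon$ in $\mathbb R^p_+\setminus\{0\}$ (resp. $\operatorname{int}\mathbb R^p_+$). For $\epsilon=0$ these are the strong and weak Pareto sets $E_s(P)$ and $E_w(P)$. If $P$ is convex, then ([7], Proposition 1.2)

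$$x\in E_w(P)\iff x\text{ minimizes }y\cdot f\text{ on }C\text{ for some }y\in\Lambda. \tag{1}$$

DEFINITION 1.1 ([7]). The MOPs $P_n=(C_n,f^n)$ *converge* to $P$, written $P_n\to P$, if

$$\forall x\in C\ \ \exists x_n\in C_n:\quad x_n\to x\ \text{ and }\ \limsup f_i^n(x_n)\le f_i(x)\ \text{ for all } i, \tag{2}$$

$$x_n\to x\text{ in }\mathbb R^d\ \Longrightarrow\ \liminf f_i^n(x_n)\ge f_i(x)\ \text{ for all } i. \tag{3}$$

In (3) each function is given the value $+\infty$ outside its feasible set.

A sequence as in (2) is a *common recovery sequence*. Property (3) also holds along subsequences, since the missing terms can be taken equal to $x$.

DEFINITION 1.2. The sequence $\{P_n\}$ *recovers* $x\in C$ if there are $\epsilon^n\to0$ in $\operatorname{int}\mathbb R^p_+$ and $x_n\to x$ with $x_n\in\epsilon^n\text{-}E_s(P_n)$ for large $n$. Otherwise it *loses* $x$.

We shall use the standard merit function (see [14])

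$$\theta_n(x)=\sup_{z\in C_n}\min_{i\in I}\,\bigl(f_i^n(x)-f_i^n(z)\bigr)\ge0,\qquad x\in C_n .$$

If $x\in\epsilon\text{-}E_w(P_n)$, then $\theta_n(x)\le\max_i\epsilon_i$. If $\theta_n(x)<\min_i\epsilon_i$, then $x\in\epsilon\text{-}E_s(P_n)$. Thus $x$ is recovered exactly when $\theta_n(x_n)\to0$ for some $x_n\in C_n$ tending to $x$.

When $P_n\to P$ and $\bigcup C_n$ is bounded, Theorems 2.1, 2.2 and 2.3 of [7] give, respectively:

- **(L1)** If $x_n\in\epsilon^n\text{-}E_w(P_n)$ and $\epsilon^n\to0$, every cluster point of $\{x_n\}$ lies in $E_w(P)$.
- **(L2)** Every point of $E_w(P)$ is recovered.
- **(L3)** If the $C_n$ are closed and the $f^n$ are lower semicontinuous, every point of $f(E_s(P))$ is a limit of points of $f^n(E_s(P_n))$.

**Standing assumption.** The limit problem $P$ is convex, $C$ is compact, and $f$ is Lipschitz on $C$.

We put $j=\dim C$ and $k=d-j$. We choose coordinates $(u,w)\in\mathbb R^j\times\mathbb R^k$ in which $C\subset\mathbb R^j\times\{0\}$, identify this subspace with $\mathbb R^j$, and write $\pi(u,w)=u$. Each $f_i$ is extended to a finite convex function on $\mathbb R^j$; the convention in (3) is unchanged. Subgradients, and the interior, boundary and normal cones of $C$, are taken in $\mathbb R^j$.

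A *complex* is a family of nonempty subsets of $I$, called faces, that contains all singletons and all nonempty subsets of its members.

DEFINITION 1.3. Let $\Delta$ be a complex. A *$\Delta$-approximation* of $P$ is a sequence of convex MOPs $P_n$ such that $\bigcup C_n$ is bounded and $P_n^\sigma\to P^\sigma$ for every $\sigma\in\Delta$. It is *regular* if at least one of the following holds:

- **(R1)** $\sup_{z\in C_n}\operatorname{dist}(z,C)\to0$;
- **(R2)** there are $z_n\in C_n$ with $\sup_n\max_i f_i^n(z_n)<\infty$.

REMARK 1.1.

1. When $\Delta$ consists of the singletons, the convergence required is separate epiconvergence. When $I\in\Delta$, it is that of [7], and (R2) is automatic.
2. In view of (2), condition (R1) says that $C_n\to C$ in the Hausdorff metric.
3. Given separate epiconvergence, $P_n^\sigma\to P^\sigma$ is equivalent to the epiconvergence of $\sum_{i\in\sigma}f_i^n$ to $\sum_{i\in\sigma}f_i$. Indeed, by (3), a recovery sequence for the sum is one for each term. Qualification conditions for the epiconvergence of sums are given in [1, 10].

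The *nerve* of nonempty sets $W_1,\dots,W_p$ is the complex of those $\sigma$ for which $\bigcap_{i\in\sigma}W_i\ne\emptyset$. A complex is *$k$-representable* if it is the nerve of convex subsets of $\mathbb R^k$. These can be taken to be polytopes: choose a point in each nonempty intersection, and replace $W_i$ by the convex hull of the chosen points that it contains. We use two known facts (see [15], Sections 1.2 and 3.1).

- By Helly's theorem, a $k$-representable complex that contains all nonempty sets of at most $k+1$ indices contains $I$.
- Every complex is $(p-1)$-representable. By a theorem of Wegner and Perel'man, it is $(2m+1)$-representable if its faces have at most $m+1$ elements.

The next proposition places the recovery sequences of all the faces in one translate of $\mathbb R^k$.

PROPOSITION 1.1. *Let $\{P_n\}$ be a $\Delta$-approximation of $P$ and let $x\in C$. There are $u_n\to x$ in $\mathbb R^j$ and $\delta_n\to0$ such that, for large $n$:*

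1. *The convex sets*
$$W_i^n=\{w\in\mathbb R^k;\ |w|\le\delta_n,\ (u_n,w)\in C_n,\ f_i^n(u_n,w)\le f_i(x)+\delta_n\}$$
*are nonempty, and their nerve contains $\Delta$.*
2. *$f_i^n(z)\ge f_i(\pi z)-\delta_n$ for all $z\in C_n$ and $i\in I$.*

*Proof.* Both assertions remain true when $\delta_n$ is increased, so we prove them separately.

1\. Fix affinely independent points $b_0,\dots,b_j$ of $C$, and let $\eta>0$. For small $t>0$, the points $c_l=(1-t)x+tb_l$ satisfy $|c_l-x|<\eta$ and, by convexity, $f_i(c_l)<f_i(x)+\eta$ for all $i$. Let $u(\eta)$ be their barycentre.

For $\sigma\in\Delta$, take common recovery sequences $z_n^l\to c_l$ for $P^\sigma$. Barycentric coordinates depend continuously on the vertices, so for large $n$ the point $u(\eta)$ is a convex combination of the $\pi z_n^l$. The same combination of the $z_n^l$ is a point $(u(\eta),w)\in C_n$. For large $n$ it satisfies
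$$|w|\le\eta,\qquad f_i^n(u(\eta),w)\le f_i(x)+\eta\quad(i\in\sigma).$$
Since $\Delta$ is finite, one threshold $N(\eta)$ serves all faces. Let $\delta_n\to0$ so slowly that eventually $n\ge N(\delta_n)$, and put $u_n=u(\delta_n)$.

2\. If the assertion fails, there are $\eta>0$ and, along a subsequence, points $z_n\in C_n$ with $z_n\to z$ and $f_i^n(z_n)\le f_i(\pi z_n)-\eta$ for a fixed $i$. The right side converges. By (3), $z\in C$ and $f_i(z)\le f_i(z)-\eta$, which is impossible. □

REMARK 1.2. Part 1 uses neither boundedness, nor the closedness of $C$, nor the Lipschitz assumption. The device of recovering the vertices of a simplex comes from the proof of Proposition 2.1 in [7], which follows [1].

## 2. Main Approximation Results

For a complex $K$, let $|K|$ be the set of $y\in\Lambda$ whose support is a face of $K$. Given $x\in C$, choose subgradients $a_i\in\partial f_i(x)$ and define the *subgradient map*
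$$A:\Lambda\to\mathbb R^j,\qquad A(y)=\sum_i y_ia_i .$$

DEFINITION 2.1. A complex $K$ is *inessential at $x$* if

- **(a)** $x\notin E_w(P^\sigma)$ for every $\sigma\in K$, and
- **(b)** the map $A:|K|\to\mathbb R^j\setminus\{0\}$ is null-homotopic, that is, homotopic to a constant.

We denote by $E_\Delta(P)$ the set of $x\in C$ at which no $k$-representable complex $K\supset\Delta$ is inessential.

REMARK 2.1.

1. Under (a), each $\sigma\in K$ has a point $z_\sigma\in C$ with $f_i(z_\sigma)<f_i(x)$ for all $i\in\sigma$. Hence $a_i\cdot(z_\sigma-x)<0$ for $i\in\sigma$, and $A$ does not vanish on $|K|$. This holds for every choice of subgradients. Since subdifferentials are convex, (b) does not depend on the choice.
2. If $x$ is a boundary point of $C$, then (a) implies (b). Indeed, for an outer normal $\nu\neq0$, the inner products with the vectors $z_\sigma-x$ show that $(1-t)A+t\nu$ does not vanish on $|K|$ for $0\le t<1$.
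3. We have $\bigcup_{\sigma\in\Delta}E_w(P^\sigma)\subset E_\Delta(P)\subset E_w(P)$. The first inclusion follows from (a). For the second, take the complex $K$ of all nonempty subsets of $I$; it is $k$-representable and $|K|$ is convex.

The first main result says that the points of $E_\Delta(P)$ cannot be lost.

THEOREM 2.1. *Let $\{P_n\}$ be a $\Delta$-approximation of $P$, let $x\in E_\Delta(P)$, and let $u_n$ be as in Proposition 1.1. For large $n$ there are points $x_n=(u_n,w_n)\in C_n$ such that $\theta_n(x_n)\to0$. If the approximation is regular, then $x_n\to x$, so that $x$ is recovered.*

*Proof.* For $y\in\Lambda$ and large $n$, put
$$h_n(y)=\inf_{z\in C_n}y\cdot f^n(z),\qquad g_n(y)=\inf_{z\in C_n,\ \pi z=u_n}y\cdot f^n(z),\qquad \gamma_n=\inf_{\Lambda}\,(g_n-h_n)\ge0 .$$
These numbers are finite by Proposition 1.1. We claim that $\gamma_n\to0$.

Suppose not. Along a subsequence, $\gamma_n>2\eta$ for some $\eta>0$, and the nerve of $W_1^n,\dots,W_p^n$ is a fixed complex $K$. This complex is $k$-representable and contains $\Delta$. We show that it is inessential at $x$.

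The function $h_n$ is finite and concave on a simplex, hence lower semicontinuous ([13], Theorem 10.2). So the sets
$$\{y\in\Lambda;\ y\cdot f^n(z)<h_n(y)+\eta\},\qquad z\in C_n,$$
form an open cover of $\Lambda$. Take a finite subcover, given by points $z_\alpha$, and a subordinate partition of unity $\{\lambda_\alpha\}$. The map $Z_n(y)=\sum_\alpha\lambda_\alpha(y)z_\alpha$ is continuous from $\Lambda$ to $C_n$. By convexity,
$$y\cdot f^n(Z_n(y))<h_n(y)+\eta<g_n(y)-\eta\qquad(y\in\Lambda).$$
By the definition of $g_n$, the continuous map
$$v_n(y)=\pi Z_n(y)-u_n$$
therefore has no zero on $\Lambda$.

If $y\in|K|$, the sets $W_i^n$ with $y_i>0$ have a common point, so $g_n(y)\le y\cdot f(x)+\delta_n$. Hence
$$y\cdot f^n(Z_n(y))<y\cdot f(x)+\delta_n-\eta\qquad(y\in|K|). \tag{4}$$

Fix $y\in|K|$ and let $z$ be a cluster point of $\{Z_n(y)\}$. By (3) and (4), $z\in C$ and $y\cdot f(z)\le y\cdot f(x)-\eta$. Applying (1) to the problems $P^\sigma$, $\sigma\in K$, we obtain (a).

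Next, the subgradient inequality, Proposition 1.1(2) and (4) give, for all $y\in|K|$,
$$A(y)\cdot(\pi Z_n(y)-x)\le y\cdot f(\pi Z_n(y))-y\cdot f(x)<2\delta_n-\eta .$$
Since $u_n\to x$ and $A$ is bounded, $A\cdot v_n<0$ on $|K|$ for large $n$. The linear homotopy from $A$ to $-v_n$ then avoids $0$ on $|K|$. But $-v_n$ is defined and nonzero on the whole convex set $\Lambda$, so it is null-homotopic. This proves (b) and contradicts $x\in E_\Delta(P)$.

Thus $\gamma_n\to0$. Choose $y^n\in\Lambda$ and $x_n=(u_n,w_n)\in C_n$ with $y^n\cdot f^n(x_n)\le h_n(y^n)+\gamma_n+1/n$. A minimum is at most a weighted mean, so $\theta_n(x_n)\le\gamma_n+1/n\to0$.

Under (R1) it is immediate that $w_n\to0$. Under (R2), for each $n$ some index $i$ satisfies $f_i^n(x_n)\le f_i^n(z_n)+\theta_n(x_n)$, and the right side is bounded above. By (3), every cluster point of the bounded sequence $\{x_n\}$ lies in $C$. Again $w_n\to0$. □

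For the converse, we first turn a null-homotopy into a field of descent directions. Let $B$ be the closed unit ball of $\mathbb R^k$.

PROPOSITION 2.1. *Suppose that $0\in C$ and that the nerve $K$ of polytopes $W_1,\dots,W_p\subset B$ is inessential at $0$. There are $\rho>0$ and a polynomial map $v:\mathbb R^k\to\mathbb R^j$ such that, for every $w\in B$:*

1. *$v(w)\in(\operatorname{int}C)\setminus\{0\}$;*
2. *$f_i(v(w))<f_i(0)$ whenever $\operatorname{dist}(w,W_i)\le\rho$.*

*Proof.* The sets $D_i=\{u\in\operatorname{int}C;\ f_i(u)<f_i(0)\}$ are open and convex and do not contain $0$. By (a) and the continuity of $f$, we have $\bigcap_{i\in\sigma}D_i\ne\emptyset$ for $\sigma\in K$.

By compactness, we can choose $\rho>0$ so that the closed $2\rho$-neighbourhoods of the $W_i$ still have nerve $K$. Put
$$V=\{w\in B;\ \min_i\operatorname{dist}(w,W_i)\le\rho\},\qquad \sigma(w)=\{i;\ \operatorname{dist}(w,W_i)\le2\rho\}.$$
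For $w\in V$ we have $\sigma(w)\in K$, and $\sigma(w')\subset\sigma(w)$ for $w'$ near $w$. So a point of $\bigcap_{i\in\sigma(w)}D_i$ also lies in the corresponding intersection for all nearby $w'$. A partition of unity now gives a continuous map $v_0$ on the compact set $V$ with
$$v_0(w)\in D_i\quad\text{for all } w\in V,\ i\in\sigma(w). \tag{5}$$

We extend $v_0$ to a continuous map from $B$ to $(\operatorname{int}C)\setminus\{0\}$. If $0\notin\operatorname{int}C$, we compose any continuous extension with the projection onto $\operatorname{conv}v_0(V)$, which is a compact convex subset of $\operatorname{int}C$.

Suppose that $0\in\operatorname{int}C$. For $w\in V$, let $y(w)\in\Lambda$ have coordinates proportional to $\max\{0,\,2\rho-\operatorname{dist}(w,W_i)\}$. This defines a continuous map $y:V\to|K|$. Since $a_i\cdot u<0$ on $D_i$, (5) gives $A(y(w))\cdot v_0(w)<0$. Hence $v_0$ is homotopic to $-A\circ y$ in $\mathbb R^j\setminus\{0\}$, and it is null-homotopic by (b).

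By Borsuk's homotopy extension theorem (see [6], Chapter VI), a null-homotopic map from a closed subset of a compact metric space to $\mathbb R^j\setminus\{0\}$ extends continuously to the whole space. Let $v_1:B\to\mathbb R^j\setminus\{0\}$ be such an extension of $v_0$. Let $\mu$ be the gauge of $C$ and put $\kappa=\max_V\mu(v_0)\in(0,1)$. Then $\min\{1,\kappa/\mu(v_1)\}\,v_1$ is the required extension.

In both cases the extension has properties 1 and 2. These properties require finitely many compact sets to be mapped into open sets, so a sufficiently close polynomial approximation has them too. □

The second main result says that Theorem 2.1 cannot be improved, for any $P$ and any $\Delta$.

THEOREM 2.2. *There is a $\Delta$-approximation of $P$, with $C_n=C\times n^{-1}B$ and Lipschitz objectives $f^n$, that loses every point of $C\setminus E_\Delta(P)$. It is regular, since it satisfies (R1).*

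*Proof.* If $E_\Delta(P)=C$, take $f^n=f\circ\pi$. Otherwise, consider first a single point $x\in C\setminus E_\Delta(P)$, and translate it to $0$. There are polytopes $W_i\subset B$ whose nerve contains $\Delta$ and is inessential at $0$. Let $\rho$ and $v$ be given by Proposition 2.1. On $C\times B$ define
$$H(u,w)=L\,(|u|^2+|w|^2)-v(w)\cdot u-N,$$
$$F_i(u,w)=\max\{\,f_i(u),\ H(u,w)+M\operatorname{dist}(w,W_i)\,\}. \tag{6}$$
The constants are chosen in the following order.

- $L\ge1$ is so large that $H$ is convex on $C\times B$. This is possible because the Hessian of $v(w)\cdot u$ is bounded there.
- $N$ is so large that $H(u,w)<\min_if_i(u)$ on $C\times B$.
- $M>0$ is so large that $H(u,w)+M\rho>\max_if_i(u)$ on $C\times B$.

Each $F_i$ is then convex and Lipschitz, and
$$F_i(u,w)\ge f_i(u),\quad\text{with equality if } w\in W_i . \tag{7}$$

Put $t=1/(2L)$. For $w\in B$ we have $tv(w)\in C$ and
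$$H(tv(w),w)-H(0,w)=-\frac{|v(w)|^2}{4L}<0 .$$
If $\operatorname{dist}(w,W_i)\le\rho$, convexity also gives $f_i(tv(w))<f_i(0)$, so both terms in (6) decrease when $0$ is replaced by $tv(w)$. If $\operatorname{dist}(w,W_i)>\rho$, then $F_i(\cdot,w)$ equals the second term throughout $C$. In either case $F_i(tv(w),w)<F_i(0,w)$.

By compactness, there are $\eta>0$ and a relatively open neighbourhood $O$ of $x$ in $C$ such that
$$F_i(u,w)-F_i(tv(w),w)\ge\eta\qquad(u\in O,\ w\in B,\ i\in I). \tag{8}$$

We now carry out this construction at every point of $C\setminus E_\Delta(P)$. Countably many of the resulting neighbourhoods $O^m$ cover that set. Let $F^m$, $W_i^m$ and $\eta^m$ be the corresponding data, in the original coordinates. Choose a sequence $m(n)$ that takes each value infinitely often, and define
$$f^n(u,w)=F^{m(n)}(u,nw),\qquad(u,w)\in C_n .$$

The inequality in (7) and the form of $C_n$ give (3). For $\sigma\in\Delta$ and $u\in C$, choose $w_n\in\bigcap_{i\in\sigma}W_i^{m(n)}$. By the equality in (7), $(u,w_n/n)$ is a common recovery sequence for $P^\sigma$ at $u$. So $\{P_n\}$ is a $\Delta$-approximation.

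Finally, (8) gives $\theta_n\ge\eta^m$ on $O^m\times n^{-1}B$ whenever $m(n)=m$. This happens for infinitely many $n$, so every point of $O^m$ is lost. □

COROLLARY 2.1. *A point of $C$ is recovered by every regular $\Delta$-approximation of $P$ if and only if it lies in $E_\Delta(P)$.*

*If $\Delta$ is itself $k$-representable, for instance if $k\ge p-1$, this happens exactly when either the point is weakly efficient for some $P^\sigma$ with $\sigma\in\Delta$, or $A:|\Delta|\to\mathbb R^j\setminus\{0\}$ is not null-homotopic.*

*Proof.* Combine Theorems 2.1 and 2.2. For the second assertion, note that a subcomplex of an inessential complex is inessential. □

REMARK 2.2. Regularity cannot be omitted from the last assertion of Theorem 2.1. Let $C=[-1,1]\times\{(0,0)\}$ and $f_\pm(u)=\pm u$, and let $\Delta$ consist of the two singletons. Then $0\in E_\Delta(P)$, because (b) fails for $\Delta$ and (a) fails for the only larger complex. On $C_n=[-1,1]\times[-1/n,1/n]\times[0,1]$ put
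$$f^n_\pm(u,s,t)=\max\bigl\{\pm u+nt,\ \ n\,[(u-ns)^2-t+15\pm20ns]\bigr\}.$$
The first term gives (3), and $(u,\mp1/n,0)$ is a recovery sequence for $f_\pm$. The second term is the larger one whenever $\pm ns\ge-1/2$.

Now let $|u|\le1/4$ and $t\le1/2$. If $|ns|\le1/2$, increase $t$ by $1/2$. Otherwise move $u$ by $1/4$ towards $ns$. Both objectives decrease by at least $1/16$, so $0$ is lost.

REMARK 2.3. The use of a homotopy obstruction to force a zero is classical. The closest statements known to us are the characterization of robust zeros by Franek and Krčál [5] and the KKM-type lemmas of Musin [11]. They concern arbitrary continuous maps or covers. Here the obstruction comes from epiconvergence, and the converse has to be realized by jointly convex objectives with only $k$ extra variables, which is what (6) achieves.

## 3. Application to Subfamilies of Bounded Size

We call $\Delta$ *$m$-complete* if it contains every nonempty subset of $I$ with at most $m$ elements. For (L1) and (L3), a single missing subfamily of size at most $k+1$ already allows complete failure.

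PROPOSITION 3.1.

1. *If $\Delta$ is $(k+1)$-complete, every $\Delta$-approximation of $P$ converges to $P$. Hence (L1), (L2) and (L3) hold.*
2. *Otherwise there is a regular $\Delta$-approximation of $P$, with compact feasible sets and continuous objectives, such that every point of $C$ is a limit of points of $E_w(P_n)$, and $\operatorname{dist}(f^n(C_n),f(C))\ge1$ for all $n$. Thus (L3) fails, and (L1) fails unless $E_w(P)=C$.*

*Proof.* 1. By Helly's theorem, the sets $W_i^n$ of Proposition 1.1 have a common point $w_n$ for large $n$. The sequence $(u_n,w_n)$ satisfies (2).

2\. Take $\tau\notin\Delta$ with $q+1$ elements, where $1\le q\le k$. Let $S\subset B$ be a $q$-simplex with barycentric coordinates $\beta_i$, $i\in\tau$. Put $N=\max_i\max_C|f_i|$. On $C\times S$ define $F_i(u,w)=f_i(u)$ for $i\notin\tau$, and
$$F_i(u,w)=\max\{f_i(u),\ (q+1)(2N+1)\beta_i(w)-N\}\qquad(i\in\tau).$$
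Let $C_n=C\times n^{-1}S$ and $f^n(u,w)=F(u,nw)$.

Each $\sigma\in\Delta$ omits some $l\in\tau$. At the vertex of $S$ where $\beta_l=1$, we have $F_i=f_i$ for all $i\in\sigma$. As in Theorem 2.2, we obtain a $\Delta$-approximation satisfying (R1).

At every point of $C\times S$, some $i\in\tau$ has $F_i\ge N+1$. This gives the distance bound. At the barycentre $w^*$ of $S$, all the $F_i$ with $i\in\tau$ equal $N+1$. Hence $(u,w^*/n)\in E_w(P_n)$ for every $u\in C$. □

REMARK 3.1. By Remark 1.2, the convergence assertion in part 1 holds for arbitrary convex MOPs in $\mathbb R^d$. Its case $k=0$ is Proposition 2.1 of [7].

For (L2) the threshold can be much lower.

THEOREM 3.1. *Fix $j\ge1$, $k\ge0$ and a complex $\Delta$. The equality $E_\Delta(P)=E_w(P)$ holds for all limit problems $P$ of dimension $j$ in $\mathbb R^{j+k}$ if and only if $\Delta$ is $\min\{j,k+1\}$-complete.*

*Proof.* Suppose that $\Delta$ is $\min\{j,k+1\}$-complete. Let $x\in E_w(P)$, and assume that some $k$-representable $K\supset\Delta$ is inessential at $x$. If $K$ is $(k+1)$-complete, then $I\in K$ by Helly's theorem, contrary to (a). So $K$ is $j$-complete.

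By (1) and the optimality condition for a convex function, the subgradients can be chosen so that $\operatorname{conv}\{a_1,\dots,a_p\}$ meets $-N_C(x)$, where $N_C(x)$ is the normal cone. By (a), no convex combination of at most $j$ of the $a_i$ lies in $-N_C(x)$. Carathéodory's theorem therefore gives a $j$-simplex $T=\operatorname{conv}\{a_i;\ i\in\sigma\}$, with $j+1$ indices in $\sigma$, such that $-N_C(x)$ meets $T$ but not its boundary.

The cone is connected and contains $0$, so $0\in\operatorname{int}T$. The boundary of the face $\sigma$ of $\Lambda$ lies in $|K|$, and $A$ maps it homeomorphically onto the boundary of $T$. This map is not null-homotopic in $\mathbb R^j\setminus\{0\}$, contrary to (b).

Conversely, let $\tau\notin\Delta$ have $q+1\le\min\{j,k+1\}$ elements. Let $a_i$, $i\in\tau$, be the vertices of a $q$-simplex with barycentre $0$, orthogonal to the last basis vector $e_j$ of $\mathbb R^j$. Put $a_i=e_j$ for $i\notin\tau$. Take $C=[-1,1]^j$ and $f_i(u)=a_i\cdot u$. By (1), $0\in E_w(P)$.

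Let $K\supset\Delta$ consist of the nonempty sets that do not contain $\tau$. It is the nerve of the facets of a $q$-simplex $S$, indexed by $\tau$, together with a copy of $S$ for each other index. So it is $k$-representable. The map $A$ does not vanish on $|K|$, which gives (a) by (1). Since $A\cdot e_j\ge0$, the homotopy $(1-t)A+te_j$ gives (b). Hence $0\notin E_\Delta(P)$. □

The resulting bound in terms of $d$ alone does not need regularity.

COROLLARY 3.1. *Let $m=\lceil d/2\rceil$. If $\Delta$ is $m$-complete, every $\Delta$-approximation of $P$ recovers every point of $E_w(P)$. For $d\ge3$ and $p\ge m$, this is false with $m-1$ in place of $m$, even for regular approximations of linear problems.*

*Proof.* For the last assertion, apply Theorem 2.2 to the example in the preceding proof, with $j=m$ and $k=d-m$.

Now let $\Delta$ be $m$-complete and $x\in E_w(P)$. If $k<m$, Proposition 3.1 applies. Otherwise $j\le m\le k$. By Carathéodory's theorem, applied to the subgradients as above, $x$ is weakly efficient for a subfamily of at most $j+1$ objectives. Deleting objectives can only increase $\theta_n$, so we may assume $p\le j+1$. If $p\le m$, then $P_n\to P$ and (L2) applies.

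There remains the case $j=k=m$ and $p=k+1$. Theorems 3.1 and 2.1 give points $x_n=(u_n,w_n)$ with $\theta_n(x_n)\to0$. For large $n$ and each $l\in I$, choose $w^l\in\bigcap_{i\ne l}W_i^n$. Radon's theorem [3], applied to the $k+2$ points $w_n,w^1,\dots,w^{k+1}$, gives a set $J\subset I$ and a point
$$w_n'\in\operatorname{conv}\bigl(\{w_n\}\cup\{w^l;\ l\in J\}\bigr)\cap\operatorname{conv}\{w^l;\ l\notin J\}.$$
The second hull shows that $|w_n'|\le\delta_n$. Using the first hull for $i\notin J$ and the second for $i\in J$, we get
$$f_i^n(u_n,w'_n)\le\max\{f_i^n(x_n),\ f_i(x)+\delta_n\}\le f_i^n(x_n)+o(1).$$
The last inequality follows from Proposition 1.1(2). Hence $(u_n,w_n')\to x$ and $\theta_n(u_n,w_n')\to0$. □

REMARK 3.2.

1. In the plane, separate epiconvergence of convex problems thus suffices for (L2) under our assumptions. By Proposition 3.1 it does not suffice for (L1) or (L3). In $\mathbb R^d$, these two properties can require subfamilies of size $d$ and $d+1$, respectively.
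2. For a single fixed problem, the description of efficient sets by subproblems with $j$ or $j+1$ objectives is due to Ward [16]; see also [4]. The Carathéodory step in Theorem 3.1 is an argument of that type.

## 4. Application to Location and Linear Problems

The proof of Theorem 3.1 uses only a map of degree $\pm1$. We now show that every homotopy class of maps between spheres of positive dimension already appears in the problem of approaching finitely many points.

PROPOSITION 4.1. *Let $h:S^m\to S^{j-1}$ be continuous, with $m\ge1$, $j\ge2$, and let $k\ge2m+1$. There are a triangulation $\Delta$ of $S^m$ and unit vectors $c_1,\dots,c_p\in\mathbb R^j$ with the following property. Let $C$ be the closed unit ball of $\mathbb R^j$ and $f_i(u)=\frac12|u-c_i|^2$. Then, for every $x$ with $|x|\le1/2$:*

1. *$x\notin E_w(P^\sigma)$ for all $\sigma\in\Delta$, while $x\in E_s(P)$ if $h$ is onto;*
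2. *$x\in E_\Delta(P)$ if and only if $h$ is not null-homotopic;*
3. *$x\notin E_{\Delta'}(P)$ for every complex $\Delta'\subsetneq\Delta$.*

*Proof.* Choose a triangulation so fine that the image under $h$ of each simplex has diameter less than $1/2$. Identify $|\Delta|$ with $S^m$, and let $c_i$ be the value of $h$ at the vertex $i$. Then $A(y)=x-\sum_iy_ic_i$, and
$$|A(y)+h(y)|<1\qquad(y\in|\Delta|).$$
So $A$ does not vanish on $|\Delta|$ and is homotopic to $-h$. As $x\in\operatorname{int}C$, (1) gives the first part of assertion 1.

If $h$ is onto, each unit vector has inner product greater than $7/8$ with some $c_i$. Thus $x\in\operatorname{conv}\{c_1,\dots,c_p\}$. It follows that $x$ is the unique minimizer of a weighted sum, so $x\in E_s(P)$.

By the theorem of Wegner and Perel'man, $\Delta$ and its subcomplexes are $k$-representable. Corollary 2.1 now gives assertion 2. It also gives assertion 3, because $|\Delta'|$ misses a point of $S^m$, so that its inclusion in $S^m$ is null-homotopic. □

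REMARK 4.1. Take for $h$ the Hopf map $S^3\to S^2$. Every regular $\Delta$-approximation then recovers the whole ball $|x|\le1/2$, although the subgradient map induces zero on reduced homology and cohomology. If joint convergence is no longer required for a single quadruple of objectives, one approximation loses that whole ball. The Hopf map is used to force an intersection point in [11], and a fractional core point of a game in [2].

The representability condition is equally necessary.

PROPOSITION 4.2. *For every complex $\Delta$ and every $k$, there is a linear problem $P$ on a cube of codimension $k$ such that some regular $\Delta$-approximation loses the vertex $0$ if and only if $\Delta$ is $k$-representable.*

*Proof.* Let $\tau_1,\dots,\tau_j$ be the maximal faces of $\Delta$. Take $C=[0,1]^j$ and $f_i(u)=\sum_lc_{il}u_l$, where $c_{il}=-1$ if $i\in\tau_l$ and $c_{il}=p$ otherwise.

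If $\sigma\subset\tau_l$, the $l$-th basis vector strictly improves on $0$ in all the objectives of $\sigma$. If a nonempty $\sigma$ is not in $\Delta$, then $\sum_{i\in\sigma}c_{il}\ge1$ for every $l$, so $0\in E_w(P^\sigma)$ by (1). Hence $\Delta$ is the only complex containing $\Delta$ that satisfies (a) at $0$. It satisfies (b) by Remark 2.1(2). Corollary 2.1 completes the proof. □

REMARK 4.2. For each fixed $k\ge2$, recognizing $k$-representable complexes from their lists of faces is NP-hard (see [15], Section 4.1). So is deciding whether a given point of a linear problem of codimension $k$ can be lost by a regular $\Delta$-approximation.

## 5. Conclusion

For regular convex approximations in finite dimension, with a compact Lipschitz limit problem, $E_\Delta(P)$ is exactly the part of the weak Pareto set whose recovery is guaranteed by partial joint convergence. Properties (L1) and (L3) allow, in general, no weakening of Lemaire's hypothesis beyond the one given by Helly's theorem. Property (L2) allows much more: $\lceil d/2\rceil$ objectives at a time always suffice, and a particular point can be protected by a sparse collection of subfamilies that carries a nontrivial homotopy class. Nonconvex problems and infinite-dimensional spaces are not covered by these arguments.

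## References

1. Azé, D. and J.-P. Penot (1990), Operations on Convergent Families of Sets and Functions, *Optimization* **21**, 521–534.
2. Bludov, M. V. and O. R. Musin (2025), On Scarf's Theorem for Generalized Cooperative Games, arXiv:2501.05802.
3. Danzer, L., B. Grünbaum and V. Klee (1963), Helly's Theorem and Its Relatives, *Proceedings of Symposia in Pure Mathematics* **7**, 101–180.
4. Ehrgott, M. and S. Nickel (2002), On the Number of Criteria Needed to Decide Pareto Optimality, *Mathematical Methods of Operations Research* **55**, 329–345.
5. Franek, P. and M. Krčál (2015), Robust Satisfiability of Systems of Equations, *Journal of the ACM* **62** (4), Article 26.
6. Hurewicz, W. and H. Wallman (1941), *Dimension Theory*, Princeton University Press.
7. Lemaire, B. (1992), Approximation in Multiobjective Optimization, *Journal of Global Optimization* **2**, 117–132.
8. López, R. (2013), Variational Convergence for Vector-Valued Functions and Its Applications to Convex Multiobjective Optimization, *Mathematical Methods of Operations Research* **78**, 1–34.
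9. Lucchetti, R. and E. Miglierina (2004), Stability for Convex Vector Optimization Problems, *Optimization* **53**, 517–528.
10. McLinden, L. and R. C. Bergstrom (1981), Preservation of Convergence of Convex Sets and Functions in Finite Dimensions, *Transactions of the American Mathematical Society* **268**, 127–142.
11. Musin, O. R. (2016), Homotopy Invariants of Covers and KKM Type Lemmas, *Algebraic & Geometric Topology* **16**, 1799–1812; arXiv:1505.07629.
12. Oppezzi, P. and A. M. Rossi (2008), A Convergence for Vector-Valued Functions, *Optimization* **57**, 435–448.
13. Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.
14. Tanabe, H., E. H. Fukuda and N. Yamashita (2020), New Merit Functions for Multiobjective Optimization and Their Properties, arXiv:2010.09333.
15. Tancer, M. (2013), Intersection Patterns of Convex Sets via Simplicial Complexes: A Survey, in *Thirty Essays on Geometric Graph Theory*, Springer; arXiv:1102.0417.
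16. Ward, J. (1989), Structure of Efficient Sets for Convex Objectives, *Mathematics of Operations Research* **14** (2), 249–257.
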